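\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fix}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{^\intercal}
\newcommand{\barx}{\overline{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Error Bounds for Piecewise Linear Operators\\ Without Hoffman's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed-point iteration of an averaged operator converges linearly when the operator satisfies a local error bound. The main theorem of van Treek, Pe\~na, Vera and Zuluaga (2025) provides such a bound for every piecewise linear operator with a fixed point, the constant being a maximum of relative Hoffman constants. Its proof, like those of its predecessors, rests on two theorems about polyhedra: Hoffman's lemma and the closedness of affine images. We prove the theorem, with the same constant, using neither. Once the distance to the empty set is declared to be $1$, the two facts needed become a single inequality. That inequality follows from linear algebra by a short induction, in which one constraint is either dropped or turned into an equation. The induction also bounds the constants explicitly in terms of least-squares problems.
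\end{abstract}

\section{Introduction.}

Gradient, proximal and splitting methods all repeat one step, $x_{k+1}=F(x_k)$, for an operator $F:\R^n\to\R^n$ built from the problem data. This is the \emph{fixed-point iteration} (FPI) of $F$, and solutions of the problem are read off from the set $\Fix_F:=\{x\in\R^n:F(x)=x\}$. One can observe the residual $\|F(x)-x\|$, but one wants to control the Euclidean distance to $\Fix_F$. The two are linked by the \emph{error-bound condition} with constant $K_F$ and radius $R>0$:
\begin{equation}\label{eq:EB}
\dist(x,\Fix_F)\le K_F\,\|F(x)-x\|\qquad\text{whenever }\dist(x,\Fix_F)\le R.
\end{equation}

\begin{example}[Soft thresholding]\label{ex:soft}
The proximal point method for $\min_{x\in\R}|x|$ iterates $F(x)=\operatorname{sign}(x)\max\{|x|-1,0\}$. Here $\Fix_F=\{0\}$ and $|F(x)-x|=\min\{|x|,1\}$. So \eqref{eq:EB} holds with $K_F=R=1$, but no constant works on all of $\R$.
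\end{example}

For averaged operators, error bounds yield linear convergence of the FPI \cite{BNP,BG,TPVZ}. The main theorem of van Treek, Pe\~na, Vera and Zuluaga \cite[Thm.~4]{TPVZ} states that \eqref{eq:EB} holds for every piecewise linear $F$ with a fixed point. The constant $K_F$ is the largest relative Hoffman constant among the pieces that meet $\Fix_F$. The existence of some constant goes back to Robinson's theorem on polyhedral multifunctions \cite{Rob}. Closely related statements are due to Pe\~na, Vera and Zuluaga \cite[Lem.~3]{PVZdr} and to Dolgopolik \cite[Thm.~4]{Dol}.

The established proof rests on two facts about an affine map $G$ on a polyhedron $P$.
\begin{itemize}
\item[(A)] If $P$ contains a zero of $G$, then $\dist(x,P\cap G^{-1}(0))\le C\|G(x)\|$ on $P$ for some constant $C$.
\item[(B)] If $P$ contains no zero of $G$, then $\|G\|$ is bounded away from $0$ on $P$.
\end{itemize}
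Fact (A) is Hoffman's lemma \cite{Hof}. It is usually proved by duality, or by studying the tangent or normal cones of a polyhedron \cite{Hof,GHR,BT,PVZ}. Fact (B) is obtained from the closedness of $G(P)$. This in turn comes from the Minkowski--Weyl theorem \cite[Sec.~19]{Roc}, from Fourier--Motzkin elimination, or from the closedness of finitely generated cones, for which Kager \cite{Kag} gives a short proof. In \cite{TPVZ}, (A) is cited and (B) is used without comment. In \cite{Dol}, versions of both are cited.

The work lies in these two facts, and the theorem follows from them in a few lines. Conversely, the theorem contains Hoffman's lemma. Indeed, let $\phi(x)$ be the largest constraint violation of a consistent system $Ax\le b$, and take $F(x)=x-\phi(x)e_1$. Then \eqref{eq:EB} is Hoffman's bound within distance $R$ of the solution set, and convexity of $\phi$ extends it to $\R^n$.

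\subsection*{Contributions.}

We give a self-contained proof of \cite[Thm.~4]{TPVZ}, with the same hypotheses and the same constant (Theorem~\ref{thm:main}). The simplification is that (A), (B) and the polyhedral theory behind each are replaced by one lemma with a short proof (Lemma~\ref{lem:key}). We extend the relative Hoffman constant $H(G|P)$ to sets without zeros, so that (A) and (B) both read $H(G|P)<\infty$. We then show that, for a polyhedron $Q$ and an affine function $s$,
\begin{equation}\label{eq:rec}
H\bigl(G\,|\,Q\cap\{s\le0\}\bigr)\le\max\Bigl\{H(G|Q),\ H\bigl(G\,|\,Q\cap\{s=0\}\bigr)\Bigr\}.
\end{equation}
This removes the inequalities one at a time, until only linear equations remain. The proof uses a pseudoinverse, a nearest point and the triangle inequality. It needs no duality, separation theorem, cones or representation of polyhedra by generators.

The final passage from the pieces to the whole operator is the one in \cite{Rob,TPVZ}. The ingredients of \eqref{eq:rec} also have precedents. Dropping a constraint, and making it tight if it is then violated, is the recursion in Seidel's linear programming algorithm \cite{Sei}. Stopping where a segment meets a constraint is the basic step of active-set methods, which Dax \cite{Dax} used to prove Farkas' lemma. Adding Lipschitz estimates along a subdivided segment is familiar in polyhedral sensitivity analysis \cite{MS,CCGP}. What we have not seen elsewhere is \eqref{eq:rec} itself and its use to obtain (A) and (B) together.

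Section~\ref{sec:conv} gives a brief derivation of linear convergence from \eqref{eq:EB}. Section~\ref{sec:main} proves the main theorem and can be read on its own. Section~\ref{sec:final} comments on the applications.

\section{Linear convergence under an error bound.}\label{sec:conv}

Let $\alpha\in(0,1)$. Recall that $F$ is \emph{$\alpha$-averaged} if $F=(1-\alpha)I+\alpha N$ with $N$ $1$-Lipschitz. The first estimate below is known \cite{BG,TPVZ}. The second uses a standard property of Fej\'er monotone sequences; see, e.g., \cite[Thm.~2.13(v)]{BKRZ}.

\begin{proposition}[Rates from an error bound]\label{prop:conv}
Let $F\ne I$ be $\alpha$-averaged, with $\Fix_F\neq\emptyset$, and suppose that \eqref{eq:EB} holds. Then $\theta:=\frac{1-\alpha}{\alpha K_F^2}\le1$, and every FPI sequence converges to some $\barx\in\Fix_F$. Put $\rho:=\sqrt{1-\theta}$. Whenever $\dist(x_k,\Fix_F)\le R$,
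\[
\dist(x_{k+1},\Fix_F)\le\rho\,\dist(x_k,\Fix_F)
\quad\text{and}\quad
\|x_{k+1}-\barx\|\le\frac{2\rho}{\sqrt{1+3\rho^2}}\,\|x_k-\barx\|.
\]
\end{proposition}

\begin{proof}
For $z\in\Fix_F$ we have $N(z)=z$, and so
\begin{align*}
\|x_{k+1}-z\|^2&=(1-\alpha)\|x_k-z\|^2+\alpha\|N(x_k)-z\|^2-\alpha(1-\alpha)\|N(x_k)-x_k\|^2\\
&\le\|x_k-z\|^2-\tfrac{1-\alpha}{\alpha}\|x_{k+1}-x_k\|^2.
\end{align*}
Thus $\|x_k-z\|$ is nonincreasing and $x_{k+1}-x_k\to0$. Hence the sequence has a cluster point $\barx\in\Fix_F$, and taking $z=\barx$ shows that $x_k\to\barx$.

Write $d_k=\dist(x_k,\Fix_F)$ and $e_k=\|x_k-\barx\|$. If $d_k\le R$, then \eqref{eq:EB} gives
\begin{equation}\label{eq:fejer}
\|x_{k+1}-z\|^2+\theta d_k^2\le\|x_k-z\|^2\qquad\text{for all }z\in\Fix_F.
\end{equation}
Taking $z$ nearest to $x_k$ yields $d_{k+1}^2\le(1-\theta)d_k^2$. Applied to a starting point with $0<d_0\le R$, this also shows that $\theta\le1$. If $z$ is nearest to $x_{k+1}$, then $\|\barx-z\|\le d_{k+1}$ by monotonicity, so $e_{k+1}\le2d_{k+1}\le2\rho d_k$. Finally, \eqref{eq:fejer} with $z=\barx$, multiplied by $4\rho^2$, gives $(4\rho^2+\theta)e_{k+1}^2\le4\rho^2e_k^2$, and $4\rho^2+\theta=1+3\rho^2$.
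\end{proof}

The square of the second rate is $1-\frac{1-\rho^2}{1+3\rho^2}$. Since $(1-\rho)(1+3\rho^2)\le2$ on $[0,1]$, it is at most $1-\frac{1+\rho}{2}(1-\rho)^2$. So Proposition~\ref{prop:conv} implies both rates stated in \cite[Thm.~2]{TPVZ}.

\section{Error bounds for piecewise linear operators.}\label{sec:main}

A \emph{polyhedron} is the solution set of finitely many linear equations and non-strict linear inequalities.

\begin{definition}[Piecewise linear operator]
An operator $F:\R^n\to\R^n$ is \emph{piecewise linear} with pieces $(F_1,P_1),\dots,(F_k,P_k)$ if the $P_j$ are nonempty polyhedra covering $\R^n$, the $F_j:\R^n\to\R^n$ are affine, and $F=F_j$ on $P_j$ for each $j$.
\end{definition}

These are the operators defined by the compatible collections of \cite{TPVZ}. They are continuous, because the pieces are closed and finite in number.

\begin{definition}[Extended relative Hoffman constant]\label{def:H}
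For an affine map $G:\R^n\to\R^p$ and a polyhedron $P\subseteq\R^n$, let
\[
d_P(x):=\begin{cases}\dist(x,P\cap G^{-1}(0))&\text{if $P$ contains a zero of $G$,}\\ 1&\text{otherwise,}\end{cases}
\]
and, with $\sup\emptyset:=0$,
\[
H(G|P):=\sup_{x\in P\setminus G^{-1}(0)}\frac{d_P(x)}{\|G(x)\|}\in[0,\infty].
\]
\end{definition}

For $C\ge0$, the statement $H(G|P)\le C$ means that $d_P(x)\le C\|G(x)\|$ for all $x\in P$. When $P$ contains a zero, $H(G|P)$ is the relative Hoffman constant of \cite{PVZ,TPVZ}. We do not assume that it is finite.

\begin{theorem}[{Error bound for piecewise linear operators \cite[Thm.~4]{TPVZ}}]\label{thm:main}
Let $F$ be piecewise linear with pieces $(F_1,P_1),\dots,(F_k,P_k)$, and let $\Fix_F\ne\emptyset$. Then
\[
K_F:=\max_{j:\,P_j\cap\Fix_F\neq\emptyset}H(I-F_j|P_j)
\]
is finite, and \eqref{eq:EB} holds with this constant for all sufficiently small $R>0$. If $F\neq I$, then $K_F>0$ and one can take $R=K_F/C_F$, where $C_F:=\max_{1\le j\le k}H(I-F_j|P_j)$.
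\end{theorem}

The proof needs one lemma.

\begin{lemma}\label{lem:key}
$H(G|P)<\infty$ for every affine map $G$ and every polyhedron $P$.
\end{lemma}

\begin{proof}
We use induction on the number of inequalities describing $P$, allowing any number of equations. The empty set has constant $0$, so let $P\neq\emptyset$.

With no inequalities, $P$ is an affine subspace. If it contains no zero, then the affine subspace $G(P)$ misses the origin, and $H(G|P)=1/\dist(0,G(P))<\infty$. If it contains a zero $z_0$, let $M$ be the linear part of $G$, let $\Pi$ be the orthogonal projector onto $P-z_0$, and put $B=M\Pi$. For $x\in P$ we have $G(x)=B(x-z_0)$. Hence $x-\Pi B^\dagger G(x)$ is a zero in $P$, where $B^\dagger$ is the pseudoinverse, and $H(G|P)\le\|B^\dagger\|$.

For the inductive step, single out one inequality $s(x)\le0$ and write
\[
P=\{x\in Q:s(x)\le0\},\qquad E=\{x\in Q:s(x)=0\}.
\]
Both $Q$ and $E$ have one inequality fewer, so $C:=\max\{H(G|Q),H(G|E)\}$ is finite. Fix $x\in P$. We show that $d_P(x)\le C\|G(x)\|$, which is \eqref{eq:rec}.

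This is clear if $d_P(x)=d_Q(x)$. Otherwise $Q$ contains a zero, and a zero $z\in Q$ nearest to $x$ lies outside $P$. Thus $s(z)>0$, and \emph{every segment from a point of $P$ to $z$ meets $E$}. We use this twice. First, if $P$ contains a zero, then so does $E$, because $G$ vanishes on the segment from that zero to $z$. As $E\subseteq P$, either both sets contain zeros or neither does, and in each case
\[
d_P(x)\le\|x-y\|+d_E(y)\qquad\text{for all }y\in\R^n.
\]
Second, there is $t\in[0,1]$ such that $y:=(1-t)x+tz\in E$. For this point, $\|x-y\|=t\,d_Q(x)$ and $G(y)=(1-t)G(x)$. Therefore
\[
d_P(x)\le t\,d_Q(x)+d_E(y)\le tC\|G(x)\|+(1-t)C\|G(x)\|=C\|G(x)\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:key}, $K_F\le C_F<\infty$. If $F=I$, then \eqref{eq:EB} holds with any constant, so let $F\ne I$. Put $r(x)=\|F(x)-x\|$. Given $x$, choose $j$ with $x\in P_j$ and take $G=I-F_j$, whose zeros in $P_j$ are the points of $P_j\cap\Fix_F$.

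If $C_F\,r(x)<1$, then $d_{P_j}(x)<1$. So $P_j$ meets $\Fix_F$, and
\[
\dist(x,\Fix_F)\le d_{P_j}(x)\le K_F\,r(x).
\]
This also gives $K_F>0$: the continuous function $r$ vanishes somewhere but not everywhere, so it takes arbitrarily small positive values.

If $C_F\,r(x)\ge1$, then $\dist(x,\Fix_F)\le K_F/C_F$ already implies $\dist(x,\Fix_F)\le K_F\,r(x)$.
\end{proof}

In Example~\ref{ex:soft} all three pieces have constant $1$. The theorem then gives $R=1$, which is the largest radius valid for $K_F=1$.

Unrolling the induction gives explicit forms of (A) and (B), which are not needed above. The first is in the spirit of known bounds on Hoffman constants by maxima over subsystems \cite{GHR,PVZ}.

\begin{corollary}[Explicit constants]\label{cor:explicit}
Let $G(x)=Mx-v$ and $P=\{x:Ax\le b\}$. For each set $J$ of row indices, including $J=\emptyset$, let $L_J=\{x:A_Jx=b_J\}$, and let $\Pi_J$ be the orthogonal projector onto the null space of $A_J$. Considering only nonempty $L_J$, put
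\[
h:=\max_{J:\,0\in G(L_J)}\|(M\Pi_J)^\dagger\|,\qquad
\epsilon:=\min_{J:\,0\notin G(L_J)}\dist(0,G(L_J))>0,
\]
with $\max\emptyset=0$ and $\min\emptyset=\infty$. If $P$ contains a zero of $G$, then $H(G|P)\le h$. Otherwise $\|G\|\ge\epsilon$ on $P$.
\end{corollary}

\begin{proof}
Replace the value $1$ in Definition~\ref{def:H} by any $\delta>0$. The only change in the proof of Lemma~\ref{lem:key} is that an affine subspace $L$ without zeros has constant $\delta/\dist(0,G(L))$. Repeated use of \eqref{eq:rec} ends at the sets $L_J$, so $d_P(x)\le\max\{h,\delta/\epsilon\}\|G(x)\|$ on $P$. If $P$ contains a zero, let $\delta\to0$. Otherwise $d_P(x)=\delta$; divide by $\delta$ and let $\delta\to\infty$.
\end{proof}

\section{Final Remarks.}\label{sec:final}

Theorem~\ref{thm:main} and Proposition~\ref{prop:conv} together prove, from first principles, that the FPI of an averaged piecewise linear operator with a fixed point converges linearly. This is the statement that \cite[Sec.~4.2]{TPVZ} applies to proximal and splitting methods for piecewise linear-quadratic problems.

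Estimating $K_F$ for a particular algorithm is a separate task, and we have not reproved the estimates of \cite{TPVZ} for linear and quadratic optimization. We note that the quadratic one, \cite[Thm.~7]{TPVZ}, needs a further hypothesis when the Hessian is singular. Consider minimizing $\frac12x_1^2$ on the line $x_1=\eta x_2$ in $\R^2$, where $0<\eta<1$. The Douglas--Rachford operator with parameters $\alpha,\gamma\in(0,1)$ has $0$ as its only fixed point, and its residual at $t(\eta,1)$ is $\frac{2\alpha\gamma}{1+\gamma}\eta|t|$. Any constant in \eqref{eq:EB} is therefore at least $\frac{1+\gamma}{2\alpha\gamma\eta}$, whereas the bound stated there equals $\frac{1+\gamma}{2\alpha\gamma}$. So the constant can depend on the position of the constraints, as the bound in Corollary~\ref{cor:explicit} does. Theorem~\ref{thm:main} is not affected.

\begin{thebibliography}{99}

\bibitem{BNP} H. H. Bauschke, D. Noll, and H. M. Phan. Linear and strong convergence of algorithms involving averaged nonexpansive operators. \emph{Journal of Mathematical Analysis and Applications}, 421(1): 1--20, 2015.

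\bibitem{BG} G. Banjac and P. J. Goulart. Tight global linear convergence rate bounds for operator splitting methods. \emph{IEEE Transactions on Automatic Control}, 63(12): 4126--4139, 2018.

\bibitem{TPVZ} K. van Treek, J. F. Pe\~na, J. C. Vera, and L. F. Zuluaga. Linear convergence and error bounds for optimization without strong convexity. arXiv:2510.27540, 2025.

\bibitem{Rob} S. M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Mathematical Programming Study}, 14: 206--214, 1981.

\bibitem{PVZdr} J. Pe\~na, J. C. Vera, and L. F. Zuluaga. Linear convergence of the Douglas--Rachford algorithm via a generic error bound condition. arXiv:2111.06071, 2021.

\bibitem{Dol} M. V. Dolgopolik. Nonlocal error bounds for piecewise affine functions. arXiv:2210.02606, 2022.

\bibitem{Hof} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49(4): 263--265, 1952.

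\bibitem{GHR} O. G\"uler, A. J. Hoffman, and U. G. Rothblum. Approximations to solutions to systems of linear inequalities. \emph{SIAM Journal on Matrix Analysis and Applications}, 16(2): 688--696, 1995.

\bibitem{BT} J. V. Burke and P. Tseng. A unified analysis of Hoffman's bound via Fenchel duality. \emph{SIAM Journal on Optimization}, 6(2): 265--282, 1996.

\bibitem{PVZ} J. Pe\~na, J. C. Vera, and L. F. Zuluaga. New characterizations of Hoffman constants for systems of linear constraints. \emph{Mathematical Programming}, 187: 79--109, 2021.

\bibitem{Roc} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Kag} W. Kager. A short simple proof of closedness of convex cones and Farkas' lemma. arXiv:2208.11678, 2022.

\bibitem{Sei} R. Seidel. Small-dimensional linear programming and convex hulls made easy. \emph{Discrete \& Computational Geometry}, 6: 423--434, 1991.

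\bibitem{Dax} A. Dax. An elementary proof of Farkas' lemma. \emph{SIAM Review}, 39(3): 503--507, 1997.

\bibitem{MS} O. L. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. \emph{SIAM Journal on Control and Optimization}, 25(3): 583--595, 1987.

\bibitem{CCGP} J. Camacho, M. J. C\'anovas, H. Gfrerer, and J. Parra. Hoffman constant of the argmin mapping in linear optimization. arXiv:2307.01034, 2023.

\bibitem{BKRZ} C. Bargetz, V. I. Kolobov, S. Reich, and R. Zalas. Linear convergence rates for extrapolated fixed point algorithms. arXiv:1805.03932, 2018.

\end{thebibliography}

\end{document}
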